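# Exact Bayesian Regret for Learning to Schedule Queueing Networks under Continuous Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Bayesian regret of learning to control a countable-state Markov decision process (MDP), including its leading constant, in the following setting. Costs grow linearly and jumps are bounded.  The dynamics depend on finitely many unknown success probabilities, whose prior $\nu$ has a positive continuous density on a compact convex set. Each model is stable under its own optimal policy, with a regular quadratic relative value function, and all stable policies observe each unknown at the same rate. This covers slotted multiclass queueing networks with Bernoulli arrivals, geometric services and known routing, when the cost is the number of jobs and the prior is supported inside the stability region.

The least regret over $T$ slots is $(C_\nu+o(1))\log T$. The constant integrates the prior against the singular part of the Hessian of the optimal average cost, weighted by the inverse Fisher information. Episodic Thompson sampling with a time-out has regret $(2C_\nu+o(1))\log T$. Raising the likelihood to the power $1/\beta$ replaces the factor $2$ by $1+\beta$. The form of the optimal policy need not be known, and a policy that is optimal for one parameter may destabilize another.

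## 1 Introduction

A scheduler rarely knows the arrival and service rates of its network, and must estimate them while the queues are running. Adler and Subramanian [1] posed this as a Bayesian problem on $\mathbb Z_+^d$. They proved that Thompson sampling has regret $\tilde O(\sqrt T)$, provided that the optimal policy of every model stabilizes every other model. Their bound allows any prior. It does not say how large the regret really is for a network with a few unknown rates, or how far Thompson sampling is from the best learner.

We answer both questions for a large class of networks. Let $J(\theta)$ be the optimal average cost at parameter $\theta$, and let $\Sigma(\theta)$ be the inverse Fisher information per slot. We show that $-D^2J$ is a matrix-valued measure and that the price of learning is

$$
C_\nu=\frac12\int \nu(\theta)\,\operatorname{tr}\!\big(\Sigma(\theta)\,(-D^2J)^{\rm sing}(d\theta)\big).\tag{1}
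$$

Here "sing" denotes the part singular to Lebesgue measure. A kink of $J$ marks a change of optimal policy. At time $t$, parameters within $t^{-1/2}$ of a kink have prior mass of order $t^{-1/2}$, and each loses order $t^{-1/2}$ per slot. This explains the logarithm.

Three things stand between this picture and a proof. An infinite state space can have infinitely many switching surfaces of unknown geometry. A learner can steer the state, and so choose which decisions it faces. Finally, costs are unbounded and a sampled policy may be unstable.

**Contributions:** The following results hold under Assumptions 1–4, which are summarized in the abstract.

1. Theorem 1 shows that tempered Thompson sampling has regret $((1+\beta)C_\nu+o(1))\log T$. Ordinary Thompson sampling is the case $\beta=1$. The same formula holds when the regret is averaged over a continuous density other than the algorithm's prior.
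2. Theorem 2 shows that every policy, even one that knows $T$, has regret at least $(C_\nu-o(1))\log T$. So $C_\nu$ is the optimal constant, and whenever it is positive, Thompson sampling loses exactly a factor of two.
3. Section 5 verifies the assumptions for multiclass networks with known routing, and for routing to parallel queues whose service opportunities are observed. It also evaluates (1) for a two-class queue.

The algorithm calls a planning oracle, as in [1]. It is not given a stabilizing policy, which addresses a question left open there. Our result does not contain that of [1], which allows arbitrary priors and polynomial costs. When observation rates depend on the policy, we obtain bounds only up to constant factors, under a one-sided condition (Corollary 2).

**Related Work:** The episode structure follows [1] and Ouyang et al. [17]. Logarithmic regret at a fixed parameter is studied in [6, 7]. Bounded or nearly logarithmic regret at a fixed parameter is known for particular queues with explicit benchmark policies [3, 9, 10]. Methods that learn on a finite set and use a known stabilizing policy outside it appear in [13, 14].

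The closest exact results are Lai's: the $\log^2T$ Bayes regret of bandits [12], and the logarithmic regret of self-tuning regulators [11]. The $1/t$ Bayes risk of choosing between two actions with linear losses is classical [18]. So is the fact that a posterior sample has twice the squared error of the posterior mean. We know of no earlier exact Bayesian regret for queueing networks.

Several tools are borrowed. Writing regret as a sum of Bellman gaps goes back to Mandl [15]. Quadratic relative value functions for networks are treated in [16], the drift argument is that of [8], and the recovery routine is a form of switching control [5]. Our main step is to show that regret and the curvature of $J$ differ by a bounded density, and then to remove that density by localizing on a null set.

## 2 Problem formulation

The state space is $\mathbb Z_+^d$ and $X_0=0$. Write $\langle x\rangle=1+\|x\|_1$. There are $k$ coins with unknown success probabilities $\theta=(\theta_1,\dots,\theta_k)$. In slot $t$ the controller picks an action $A_t$ from a finite set $\mathcal A(X_t)$ and pays $c(X_t,A_t)$. The coins in a known set $S(X_t,A_t)$ are tossed independently and their outcomes are observed. The next state is drawn from a known law given the state, the action and these outcomes.

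We write $P_\theta f(x,a)$ for the expected value of $f$ at the next state, and $\tau=\min\{t\ge1:X_t=0\}$. Learning policies may be randomized and may use the whole history.

**Assumption 1.** For some $K$ and $h$, we have $\|x\|_1/K\le c(x,a)\le K\langle x\rangle$ and $\|X_{t+1}-X_t\|_1\le h$.

**Assumption 2.** The parameter set $\Theta\subset(0,1)^k$ is compact and convex, with nonempty interior $\Omega$. The prior has a continuous positive density $\nu$ on $\Theta$.

The next assumption concerns each model under its own optimal policy only.

**Assumption 3.** For each $\theta\in\Theta$ there are a number $J(\theta)$, a function $v_\theta$ and a stationary policy $\pi_\theta$, Borel in $\theta$, such that the *gap*

$$\Delta_\theta(x,a)=c(x,a)-J(\theta)+P_\theta v_\theta(x,a)-v_\theta(x)$$

is nonnegative and vanishes at $a=\pi_\theta(x)$. In addition:

1. $v_\theta(0)$ does not depend on $\theta$, and $\langle x\rangle^2/K\le v_\theta(x)\le K\langle x\rangle^2$. Also $|v_\theta(y)-v_\theta(x)|\le K\langle x\rangle$ whenever $\|y-x\|_1\le h$.
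2. For each $x$ there is an $n$ such that the probability of $\{\tau\le n\}$, starting from $x$ under $\pi_\theta$ in model $\theta$, is bounded away from zero uniformly in $\theta$.

**Assumption 4.** For each coin $i$ there are a continuous function $u_i:\Theta\to(0,1]$ and a bounded function $b_i:\Theta\to\mathbb R^d$ such that

$$\mathbb 1\{i\in S(x,a)\}=u_i(\theta)+b_i(\theta)\cdot\mathbb E_\theta[X_{t+1}-x\mid X_t=x,A_t=a].$$

**Remark 1.** Assumption 4 expresses flow conservation: every stable policy tosses coin $i$ at rate $u_i(\theta)$. Indeed, the number $n_i(t)$ of tosses before time $t$ satisfies

$$n_i(t)=u_i(\theta)t+b_i(\theta)\cdot X_t+\text{a martingale with bounded increments}.\tag{2}$$

The inverse Fisher information per slot is therefore $\Sigma(\theta)=\operatorname{diag}\big(\theta_i(1-\theta_i)/u_i(\theta)\big)$. We put $u_*=\min_{i,\theta}u_i(\theta)$.

The regret and the Bayesian regret of a policy $\pi$ are

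$$R_T(\theta,\pi)=\mathbb E_\theta^\pi\sum_{t<T}\big(c(X_t,A_t)-J(\theta)\big),\qquad R(T,\pi)=\int_\Theta R_T(\theta,\pi)\,\nu(\theta)\,d\theta .$$

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. They depend only on the model family, the prior and the inputs of the algorithm. An optimal policy remains stable in nearby models, in the following sense.

**Lemma 1.** There are $\delta,\eta>0$ with the following property. Let $|\theta-\theta'|\le\delta$ and $W=\exp(\eta\sqrt{v_{\theta'}})$, and run $\pi_{\theta'}$ in model $\theta$ from $x$. Then, for all $n$ and for $p=1,2$,

$$\mathbb E\,W(X_n)\le W(x)+C,\qquad \mathbb P(\tau>n)\le CW(x)e^{-\gamma n},\qquad \mathbb E\sum_{t<\tau}\langle X_t\rangle^p\le C\langle x\rangle^{p+1}.$$

## 3 Thompson sampling based learning algorithm

Fix a temperature $\beta>0$, a $\delta$-net $\zeta_1,\dots,\zeta_N$ of $\Theta$, and an integer $L$. Episode $j$ starts at time $t_j$ in state $0$. Suppose coin $i$ has then shown $w_i$ successes in $n_i$ tosses. The sampling density is

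$$\nu_j(\zeta)\propto\nu(\zeta)\prod_i\big(\zeta_i^{w_i}(1-\zeta_i)^{n_i-w_i}\big)^{1/\beta},$$

which is the posterior when $\beta=1$.

> **Algorithm 1** ($\mathrm{TS}_\beta$). For $j=1,2,\dots$:
>
> 1. Draw $\theta^{(j)}$ from $\nu_j$.
> 2. *Main phase.* Follow $\pi_{\theta^{(j)}}$ for $j$ slots. Continue until the state is $0$, but for at most $2j$ slots in all.
> 3. *Recovery.* If the state is not $0$, cycle through $l=1,\dots,N$, following $\pi_{\zeta_l}$ for $L\langle x\rangle$ slots, where $x$ is the state at the start of that trial. Stop as soon as the state is $0$.

**Lemma 2.** If $L$ is large enough, then in every model a recovery started from $x$ has $\mathbb E\sum_t\langle X_t\rangle\le C\langle x\rangle^2$.

We fix such an $L$ from now on.

## 4 Regret analysis of Algorithm 1

We first express regret through the gaps and establish how the gaps depend on $\theta$. We then compute the regret of the algorithm and prove the matching lower bound. The proofs are in Appendices A and B.

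### 4.1 Gaps and the curvature of the optimal cost

Let $\tilde\Delta_\theta(x,a)=\min\{\Delta_\theta(x,a),\langle x\rangle/(4K)\}$. The lower bound below says that a policy gains only a constant by letting the queues grow near the horizon.

**Lemma 3.** For every policy, every $\theta$ and every $T$,

$$\mathbb E_\theta\sum_{t<T}\tilde\Delta_\theta(X_t,A_t)-C\le R_T(\theta,\pi)\le\mathbb E_\theta\sum_{t<T}\Delta_\theta(X_t,A_t)+C .$$

In particular, $J(\theta)$ is the optimal average cost. For a convex function $f$, write $B_f(\theta,\theta')=f(\theta)-f(\theta')-\nabla f(\theta')\cdot(\theta-\theta')$. This is defined for almost every $\theta'$.

**Lemma 4.**

(a) $|J(\theta)-J(\theta')|\le C|\theta-\theta'|$ and $|v_\theta(x)-v_{\theta'}(x)|\le C|\theta-\theta'|\langle x\rangle^2$. Consequently,

$$\tilde\Delta_\theta\ge\Delta_\theta-\Delta_{\theta'}-C|\theta-\theta'|^4\langle x\rangle^5.\tag{3}$$

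(b) For some $\kappa$, the function $F(\theta)=\kappa|\theta|^2-J(\theta)$ is convex.

(c) For each $x$ there is a convex function $F_x$ on $\Theta$, with Lipschitz constant $C\langle x\rangle^3$, such that $\Delta_\theta(x,\pi_{\theta'}(x))\le B_{F_x}(\theta,\theta')$.

The distributional Hessian of a convex function is a positive semidefinite Radon measure [4, §6.3]. Its mass on $\Omega$ is at most $C$ times the Lipschitz constant, as one sees by restricting to coordinate lines. Define the finite measures

$$\mathfrak M=\tfrac12\operatorname{tr}(\Sigma\,D^2F)\ \text{ on }\Omega,\qquad \mathfrak m=\text{the singular part of }\mathfrak M .$$

The measure $\mathfrak m$ does not depend on $\kappa$, and (1) reads $C_\nu=\int\nu\,d\mathfrak m$.

### 4.2 Regret analysis

Let $G_j(\theta,\theta')$ be the expected sum of $\Delta_\theta$ over the main phase of episode $j$ in model $\theta$, given $\theta^{(j)}=\theta'$. Write $z=\theta-\theta'$.

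**Lemma 5.** If $|z|\le\delta$ and $F$ is differentiable at $\theta'\in\Omega$, then

$$|G_j(\theta,\theta')-jB_F(\theta,\theta')|\le C(|z|+j|z|^2).$$

Next we describe the law of the sample. Let $s_j=j^2/2$, and let $E_j$ be the event that $n_i(t_j)\ge u_*t_j/2$ for all $i$. Put $p_j(\theta'|\theta)=\mathbb E_\theta[\mathbb 1_{E_j}\nu_j(\theta')]$. Call episode $j$ *regular* if $E_j$ holds and $|\theta^{(j)}-\theta|\le\delta$.

**Lemma 6.** The following hold for $j\ge2$, with constants independent of $\theta$.

(a) $\mathbb P_\theta(E_j^c)\le Ce^{-\gamma j^2}$ and $p_j(\theta'|\theta)\le C|z|^{-k}e^{-\gamma s_j|z|^2}$.

(b) The expected sum of $\langle X_t\rangle$ over all recoveries and all irregular main phases is at most $C$. Also $\mathbb E_\theta|t_j-s_j|\le Cj$.

(c) If $y_j\to y\in\Omega$ and $w\ne0$, then $s_j^{-k/2}p_j(y_j-w/\sqrt{s_j}\,|\,y_j)$ converges to the density of $\mathcal N(0,(1+\beta)\Sigma(y))$ at $w$.

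These lemmas determine the regret up to a term with bounded density. Lemma 4(c) then shows that the limiting regret has no absolutely continuous part, which identifies it.

**Theorem 1.** Under Assumptions 1–4, for every $\beta>0$ and every continuous $\varphi\ge0$ on $\Theta$,

$$\lim_{T\to\infty}\frac1{\log T}\int_\Theta\varphi(\theta)R_T(\theta,\mathrm{TS}_\beta)\,d\theta=(1+\beta)\int\varphi\,d\mathfrak m .$$

### 4.3 A matching lower bound

The next lemma is weak on a typical cube, because of its last term. It becomes sharp on cubes that cover a null set.

**Lemma 7.** Let $Q\subset\Omega$ be a closed cube with sides parallel to the axes, and let $\bar u_i=\max_Qu_i$. For any policies $\pi^T$,

$$\liminf_{T\to\infty}\frac1{\log T}\int_QR_T(\theta,\pi^T)\,d\theta\ge\sum_i\frac1{2\bar u_i}\int_{Q^\circ}\theta_i(1-\theta_i)\,\partial_i^2F(d\theta)-C\operatorname{vol}(Q),$$

where $C$ depends on neither $Q$ nor the policies.

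**Theorem 2.** Under Assumptions 1–4, for any policies $\pi^T$ and every continuous $\varphi\ge0$ on $\Theta$,

$$\liminf_{T\to\infty}\frac1{\log T}\int_\Theta\varphi(\theta)R_T(\theta,\pi^T)\,d\theta\ge\int\varphi\,d\mathfrak m .$$

Taking $\varphi=\nu$ in both theorems and letting $\beta\downarrow0$ gives the main conclusion.

**Corollary 1.** Under Assumptions 1–4,

$$\inf_\pi R(T,\pi)=(C_\nu+o(1))\log T,\qquad R(T,\mathrm{TS}_1)=(2C_\nu+o(1))\log T .$$

**Corollary 2.** Suppose Assumptions 1–3 hold, and Assumption 4 holds with "$\ge$" in place of "$=$". Let $\mathsf s$ be the mass on $\Omega$ of the singular part of $-\operatorname{tr}D^2J$. Then $\inf_\pi R(T,\pi)$ and $R(T,\mathrm{TS}_\beta)$ both lie between $(\gamma\mathsf s-o(1))\log T$ and $(C\mathsf s+o(1))\log T$.

## 5 Evaluation: Application of Algorithm 1 to queueing models

In both models $\theta$ is any subcollection of the arrival and service probabilities, the others being known. Arrival probabilities are less than one and service probabilities are positive. The cost is $\sum_ic_ix_i$ with all $c_i>0$, and Assumption 2 is in force. The proofs are in Appendix C.

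***Model 1. Multiclass networks.*** There are $d$ queues and a set of schedules $\mathcal S\subset\{0,1\}^d$, which is closed under deleting queues from a schedule. The controller picks $a\in\mathcal S$ with $a\le x$. Each scheduled queue $i$ completes a job with probability $\mu_i$. That job joins queue $l$ with known probability $r_{il}$ and otherwise leaves, and $r$ has spectral radius less than one. A job then arrives at queue $i$ with probability $\lambda_i$. Service coins are seen only at scheduled queues.

The load vector is $\rho=\operatorname{diag}(\mu)^{-1}(I-r^\top)^{-1}\lambda$. The model includes re-entrant lines, input-queued switches and multihop networks with fixed routes.

**Proposition 1.** Suppose $\rho(\theta)$ lies in the interior of $\operatorname{conv}\mathcal S$ for all $\theta\in\Theta$. Suppose also that $c_i\ge\sum_lr_{il}c_l$ for all $i$, as holds for the total number of jobs. Then Assumptions 1, 3 and 4 hold, with rate $u=1$ for arrival coins and $u=\rho_i$ for the service coin of queue $i$.

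In the smallest nontrivial case the constant is elementary.

**Proposition 2.** In Model 1, take one server, two classes, no routing and $c_1=c_2=1$. Let $\lambda_1,\lambda_2>0$ be known, $\lambda=\lambda_1+\lambda_2$ and $\theta=(\mu_1,\mu_2)$, with $\lambda_1/\mu_1+\lambda_2/\mu_2<1$ on $\Theta$. Then

$$C_\nu=\frac\lambda2\int_{\{\mu:(\mu,\mu)\in\Omega\}}\nu(\mu,\mu)\,\frac{\mu(1-\mu)}{\mu-\lambda}\Big(1+\frac{1-\mu}{\mu-\lambda_1}+\frac{1-\mu}{\mu-\lambda_2}\Big)\,d\mu .$$

***Model 2. Heterogeneous parallel queues.*** In each slot, server $i$ has a service opportunity with probability $\mu_i$. A job then arrives with probability $\lambda$ and joins the queue chosen at the start of the slot. This is a slotted version of the second model in [1]. Here the benchmark is the optimal policy among all policies.

**Proposition 3.** Suppose $\lambda<\sum_i\mu_i$ on $\Theta$. If all service opportunities are observed, then Assumptions 1, 3 and 4 hold with $u=1$. If they are observed only at nonempty queues, then Corollary 2 applies provided that $\lambda>\sum_{l\ne i}\mu_l$ on $\Theta$ for each unknown $\mu_i$.

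## 6 Conclusions and future work

Under Assumptions 1–4, the leading cost of learning is fixed by the singular curvature of the optimal cost. Thompson sampling pays it twice, and a colder posterior comes arbitrarily close to paying it once.

We have not determined the constant when observation rates depend on the policy, as in the two examples of [1] with unknown service rates. In that case, policies that tie on a switching surface can gather information at different speeds, and we expect exploration to affect the constant. It also remains open how large $T$ must be in heavy traffic before the asymptotics apply.

## Appendix A: Details and proofs related to problem formulation

### A.1 Basic identities

Assumptions 1 and 3 give $|J|\le C$ and $\Delta_\theta\le C\langle x\rangle$, so $\Delta_\theta\le C\tilde\Delta_\theta$. For $v=v_{\theta'}$, the function $\sqrt v$ has bounded increments. In any model and for any action, concavity and Taylor's formula give

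$$P\sqrt v-\sqrt v\le\frac{Pv-v}{2\sqrt v},\qquad Pv^{3/2}-v^{3/2}\le\tfrac32\sqrt v\,(Pv-v)+C\langle x\rangle.\tag{4}$$

The expression $P_\theta f(x,a)-f(x)$ is a multilinear polynomial in $\theta$. Its coefficients are at most $C$ times the largest one-step increment of $f$ from $x$. Hence there is a vector $H_{\theta'}(x,a)$ with $|H_{\theta'}|\le C\langle x\rangle$ and

$$(P_\theta-P_{\theta'})v_{\theta'}=(\theta-\theta')\cdot H_{\theta'}+O(|\theta-\theta'|^2\langle x\rangle).\tag{5}$$

Subtracting the definitions of two gaps gives

$$\Delta_\theta-\Delta_{\theta'}=J(\theta')-J(\theta)+(P_\theta-P_{\theta'})v_{\theta'}+(P_\theta-I)(v_\theta-v_{\theta'}).\tag{6}$$

We realize the coins as independent stacks of tosses, read in order. All other randomness is independent of $\theta$ and of the stacks.

### A.2 Proof of Lemma 1

Let $v=v_{\theta'}$. By (5), for small $\delta$ the drift of $v$ is at most $C-\langle x\rangle/(2K)$. By (4), outside a fixed finite set $\mathcal B$ the drifts of $\sqrt v$, $v$ and $v^{3/2}$ are at most $-\gamma$, $-\gamma\langle x\rangle$ and $-\gamma\langle x\rangle^2$. Since $\sqrt v$ has bounded increments, for small $\eta$ we get $PW\le e^{-\gamma}W$ off $\mathcal B$ and $PW\le CW$ on $\mathcal B$. This gives the first claim.

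One-step laws in different models have bounded likelihood ratios. By Assumption 3(2), the number of visits to $\mathcal B$ before $\tau$ therefore has a uniformly geometric tail. Summing the drifts of $v$ and $v^{3/2}$ up to $\tau$ gives the third claim.

Let $V_n$ count the visits to $\mathcal B$ before time $n$. For suitable $C>1$, the process $W(X_n)e^{\gamma n}C^{-V_n}$ is a supermartingale. So $\mathbb P(V_n\le\epsilon n)\le W(x)e^{-\gamma n/2}$ for small $\epsilon$. Together with the geometric tail of $V_\tau$, this gives the second claim. ∎

### A.3 Proof of Lemma 2

Each trial multiplies $\langle x\rangle$ by at most $1+hL$. One point of the net is within $\delta$ of $\theta$. By Lemma 1, for large $L$ its trial misses $0$ with probability at most $q=Ce^{C-\gamma L}$, whatever its initial state. Choose $L$ so that $q(1+hL)^{2N}\le1/2$.

Sweep $m=0,1,\dots$ through the net takes place with probability at most $q^m$. It contributes at most $C(1+hL)^{2Nm}\langle x\rangle^2$. Summing over $m$ proves the lemma. ∎

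## Appendix B: Proofs of regret analysis

### B.1 Proof of Lemma 3

The upper bound follows by summing the definition of $\Delta_\theta$, since $v_\theta\ge0$.

For the lower bound, put $\chi_s(v)=s\log(1+v/s)$, with $\chi_0=0$. Let $a_n=(\epsilon n)^2$, where $\epsilon=1/(4K^{3/2})$. Fix $n\ge1$, and write $v=v_\theta(x)$ and $\omega=v/(a_{n-1}+v)$.

We have $\chi_{a_{n-1}}'(v)=1-\omega$ and $|\chi_s''(\tilde v)|\le1/(s+\tilde v)$. The value of $v_\theta$ at the next state is comparable to $v$ and differs from it by at most $C\sqrt v$. Taylor's formula gives

$$P_\theta\chi_{a_{n-1}}(v_\theta)\ge\chi_{a_{n-1}}(v)+(1-\omega)(\Delta_\theta+J-c)-C\omega .$$

With $y=v/s$,

$$\partial_s\chi_s(v)=\log(1+y)-\frac y{1+y}\le\frac y{1+y}\log(1+y)\le\frac y{1+y}\sqrt y .$$

Integrating over $s$ gives $\chi_{a_n}(v)-\chi_{a_{n-1}}(v)\le2\epsilon\omega\sqrt v$. Therefore

$$c-J+P_\theta\chi_{a_{n-1}}(v_\theta)-\chi_{a_n}(v)\ge(1-\omega)\Delta_\theta+\omega\Big(\frac{\langle x\rangle}{2K}-C\Big)\ge\tilde\Delta_\theta-\frac C{n^2}.$$

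The last step holds because the bracket exceeds $\langle x\rangle/(4K)$ outside a finite set, while $\omega\le C/n^2$ on that set. Sum over $t<T$ with $n=T-t$, and use $\chi_0=0$ and $\chi_{a_T}\ge0$. ∎

### B.2 Proofs of Lemmas 4 and 5

*Lemma 4(a).* Let $|\theta-\theta'|\le\delta$, and run $\pi_{\theta'}$ in model $\theta$ from $x$. Sum (6) over $t<\tau$. Lemma 1 justifies optional stopping and gives

$$v_\theta(x)-v_{\theta'}(x)\le(J(\theta')-J(\theta))\,\mathbb E\tau+C|\theta-\theta'|\langle x\rangle^2 .$$

At $x=0$ the left side vanishes. By symmetry this gives the bound for $J$, and then the bound for $v$. Convexity of $\Theta$ extends both to all pairs.

It follows that $|\Delta_\theta-\Delta_{\theta'}|\le C|\theta-\theta'|\langle x\rangle^2$. If $\Delta_\theta-\Delta_{\theta'}\le\langle x\rangle/(4K)$, then (3) is immediate. Otherwise $|\theta-\theta'|\langle x\rangle\ge\gamma$, and the right side of (3) is nonpositive for large $C$.

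*A common formula.* Again run $\pi_{\theta'}$ in model $\theta$ from $x$, with $|\theta-\theta'|\le\delta$. Let $\sigma$ be $\tau$ or a bounded stopping time. Put $\Gamma=\mathbb E\sum_{t<\sigma}H_{\theta'}$ and $\Lambda=\mathbb E\sum_{t<\sigma}\langle X_t\rangle^2$.

For any $\zeta\in\Theta$, let $D=v_\zeta-v_{\theta'}$ and apply (6) to the pair $(\zeta,\theta')$. By part (a), $|(P_\zeta-P_\theta)D|\le C|\zeta-\theta|\,|\zeta-\theta'|\langle x\rangle^2$. With (5), this gives

$$
\begin{aligned}
0\le\mathbb E\sum_{t<\sigma}\Delta_\zeta={}&(J(\theta')-J(\zeta))\,\mathbb E\sigma+\Gamma\cdot(\zeta-\theta')+\mathbb ED(X_\sigma)-D(x)\\
&+O\big(\Lambda|\zeta-\theta'|(|\zeta-\theta'|+|\theta-\theta'|)\big).
\end{aligned}\tag{7}
$$

*Lemma 4(b).* Take $\theta=\theta'$, $x=0$ and $\sigma=\tau$, and divide by $\mathbb E\tau$. We obtain a vector $\ell$ such that

$$J(\theta')-J(\zeta)+\ell\cdot(\zeta-\theta')+\kappa|\zeta-\theta'|^2\ge0\quad\text{for all }\zeta.\tag{8}$$

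Thus $F$ has a supporting affine function at every point, so it is convex.

*Lemma 4(c).* Take $\theta=\theta'$, $\sigma=\tau$ and any $x$. Let $\Lambda_x=C\langle x\rangle^3\ge\Lambda\ge\mathbb E\tau$. Keep only the first term of the sum in (7), and add $\Lambda_x-\mathbb E\tau$ times (8). With $f(\zeta)=v_\zeta(x)+\Lambda_xJ(\zeta)$, we get a vector $\ell'$ such that

$$0\le\Delta_\zeta(x,\pi_{\theta'}(x))\le f(\theta')-f(\zeta)+\ell'\cdot(\zeta-\theta')+C\Lambda_x|\zeta-\theta'|^2 .$$

So $F_x=C\Lambda_x|\cdot|^2-f$ is convex. Wherever $F_x$ is differentiable, the right side equals $B_{F_x}(\zeta,\theta')$.

*Lemma 5.* Take $x=0$ and let $\sigma$ be the length of the main phase. Either $X_\sigma=0$ or $\sigma=2j$. Lemma 1 therefore gives $\mathbb E\sigma=j+O(1)$, $\Lambda\le Cj$ and $|\mathbb ED(X_\sigma)|\le C|\zeta-\theta'|$.

Divide (7) by $|\zeta-\theta'|$ and let $\zeta\to\theta'$ from every direction. This yields $|\Gamma-\nabla J(\theta')\,\mathbb E\sigma|\le C(1+j|z|)$. Now put $\zeta=\theta$ in (7), and use

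$$J(\theta')-J(\theta)+\nabla J(\theta')\cdot z=B_F(\theta,\theta')-\kappa|z|^2,\qquad B_F(\theta,\theta')\le C|z|.$$

This proves the lemma. ∎

### B.3 Proof of Lemma 6

(a) We have $X_{t_j}=0$ and $t_j\ge j(j-1)/2$. By (2), Azuma's inequality and a union bound over $t$, we get $\mathbb P(E_j^c)\le Ce^{-\gamma j^2}$.

Fix $s=2^lj(j-1)/2$ with $l\ge0$, and work on $E_j\cap\{s\le t_j<2s\}$. Then $\gamma s\le n_i\le2s$. Let $Z$ be $s^{-1/2}$ times the largest absolute centered partial sum among the first $2s$ tosses of any coin. By Hoeffding's maximal inequality, $\mathbb P(Z>y)\le2ke^{-y^2}$. The empirical frequencies satisfy $|\hat\theta-\theta|\le CZ/\sqrt s$.

Write $\nu_j\propto\nu e^{-\mathcal L/\beta}$, where $\mathcal L(\zeta)=\sum_in_i\operatorname{kl}(\hat\theta_i,\zeta_i)$ and $\operatorname{kl}$ is the Bernoulli relative entropy. On $\Theta$,

$$\gamma s|\zeta-\hat\theta|^2\le\mathcal L(\zeta)\le Cs|\zeta-\hat\theta|^2,\qquad|\nabla\mathcal L(\zeta)|\le Cs|\zeta-\hat\theta| .$$

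A minimizer $\bar\zeta$ over $\Theta$ has $\mathcal L(\bar\zeta)\le\mathcal L(\theta)\le CZ^2$. Hence $\mathcal L\le\mathcal L(\bar\zeta)+C$ on the part of $\Theta$ within distance $\varrho=1/(\sqrt s(1+Z))$ of $\bar\zeta$. By convexity, this part has volume at least $\gamma\varrho^k$. It follows that

$$\nu_j(\theta')\le Cs^{k/2}(1+Z)^k\exp\big(-(\gamma s|z|^2-CZ^2)^+\big).$$

Splitting according to whether $CZ^2\le\gamma s|z|^2/2$ shows that the right side has $L^2$ norm at most $Cs^{k/2}e^{-\gamma s|z|^2}$. Summing over $l$ gives

$$\|\mathbb 1_{E_j}\nu_j(\theta')\|_{L^2(\mathbb P_\theta)}\le C|z|^{-k}e^{-\gamma s_j|z|^2}.\tag{9}$$

(b) By (a), episode $j$ is irregular with probability at most $Ce^{-\gamma j^2}$. By Lemma 1, it needs a recovery with probability at most $Ce^{-\gamma j}$. A main phase contributes at most $Cj^2$, and by Lemma 2 so does a recovery, in expectation. These contributions are summable in $j$. A regular main phase has expected length $j+O(1)$, so $\mathbb Et_j\le s_j+Cj$. Since $t_j\ge s_j-j/2$, the last claim follows.

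(c) In model $y_j$, part (b) and (2) give $n_i(t_j)/s_j\to u_i(y)$ in probability. By Kolmogorov's inequality, replacing $n_i(t_j)$ by $\lfloor u_i(y)s_j\rfloor$ changes the centered sum of tosses by $o_P(\sqrt{s_j})$. Hence $\sqrt{s_j}(\hat\theta-y_j)$ converges in law to $\xi\sim\mathcal N(0,\Sigma(y))$.

For deterministic data converging in this way, $\mathcal L(\hat\theta+w'/\sqrt{s_j})\to\frac12w'^\top\Sigma(y)^{-1}w'$ locally uniformly, and it is at least $\gamma|w'|^2$. By dominated convergence, $s_j^{-k/2}\nu_j(y_j-w/\sqrt{s_j})$ then tends to the $\mathcal N(0,\beta\Sigma(y))$ density at $w+\xi$. The same convergence therefore holds in law for the random data. By (9) we may take expectations. ∎

### B.4 Proof of Theorem 1

*Step 1: reduction to regular episodes.* For $j\ge2$, let

$$g_j(\theta)=\int_{|z|\le\delta}p_j(\theta'|\theta)\,G_j(\theta,\theta')\,d\theta' .$$

We claim that, uniformly in $\theta$ and for large $T$,

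$$\sum_{2\le j\le\sqrt T/2}g_j(\theta)-C\le R_T(\theta,\mathrm{TS}_\beta)\le\sum_{2\le j\le2\sqrt T}g_j(\theta)+C.\tag{10}$$

The upper bound follows from Lemmas 3 and 6(b).

For the lower bound, Lemma 6(a) gives $\mathbb E[|\theta^{(j)}-\theta|^p;E_j]\le Cj^{-p}$ for $1\le p\le4$. By (3) and Lemma 1, replacing $\Delta$ by $\tilde\Delta$ in regular episode $j$ loses at most $Cj^{-3}$.

If $j\le\sqrt T/2$ and $t_j\le T/2$, the main phase ends before $T$. For such $j$, the event $t_j>T/2$ requires a total recovery time above $T/4$, which has probability at most $C/T$. Since $G_j\le Cj|z|$, the Cauchy–Schwarz inequality bounds the loss on this event by $C/\sqrt T$ per episode. This proves (10).

Define $\mathfrak n_j(d\theta)=\frac j2g_j(\theta)\,d\theta$. Since $\sum_{j\le\sqrt T}2/j\sim\log T$, it suffices to show that $\mathfrak n_j\to(1+\beta)\mathfrak m$ weakly on $\Theta$.

*Step 2: a Taylor formula.* Let $f$ be convex and Lipschitz on $\Omega$, and let $q\ge0$ be Borel and zero outside $\Omega^2$. Then

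$$
\begin{gathered}
\iint q\,B_f\,d\theta\,d\theta'=\int_\Omega\operatorname{tr}\big(M_q(y)\,D^2f(dy)\big),\\
M_q(y)=\int_0^1\!\!\int a\,zz^\top q\big(y+az,\,y-(1-a)z\big)\,dz\,da .
\end{gathered}\tag{11}
$$

For smooth $f$, this is Taylor's formula followed by a change of variables. For continuous compactly supported $q$, the function $M_q$ is continuous and compactly supported in $\Omega$, so mollifying $f$ proves (11). Both sides define Radon measures in $q$, so (11) holds for all Borel $q\ge0$.

*Step 3: the limit up to a bounded density.* By Lemmas 5 and 6(a), uniformly in $\theta$,

$$\tfrac j2g_j(\theta)=s_j\int p_j(\theta'|\theta)B_F(\theta,\theta')\,d\theta'+O(1).$$

Apply (11) with $q=s_j\varphi(\theta)p_j(\theta'|\theta)$, and substitute $z=w/\sqrt{s_j}$. By Lemma 6(a), the integrand of $M_q$ is bounded by a multiple of $|w|^{2-k}e^{-\gamma|w|^2}$. By Lemma 6(c),

$$M_q(y)\to\tfrac12(1+\beta)\varphi(y)\Sigma(y)\quad\text{boundedly, for every }y\in\Omega .$$

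So the $\mathfrak n_j$ have bounded mass, and every weak limit point $\mathfrak n$ satisfies

$$|\mathfrak n-(1+\beta)\mathfrak M|\le C\cdot\mathrm{Leb}.\tag{12}$$

*Step 4: every limit point is singular.* By Lemma 1, in a regular main phase the probability of being at $x$ in a given slot is at most $Ce^{-\gamma\langle x\rangle}$. Hence $\frac j2g_j\le C\sum_xe^{-\gamma\langle x\rangle}\psi_{j,x}$, where

$$\psi_{j,x}(\theta)=s_j\int_\Omega|z|^{-k}e^{-\gamma s_j|z|^2}\Delta_\theta(x,\pi_{\theta'}(x))\,d\theta' .$$

Fix $x$ and $\theta$. There are finitely many actions and the gaps are continuous in the parameter. So $\Delta_\theta(x,\pi_{\theta'}(x))=0$ for all $\theta'$ near $\theta$, and therefore $\psi_{j,x}(\theta)\to0$.

Lemma 4(c) and (11) give $\psi_{j,x}\le\mathcal K_j*\operatorname{tr}D^2F_x$ almost everywhere. Here $\mathcal K_j(w)=s_j^{k/2}\mathcal K(\sqrt{s_j}\,w)$, and $\mathcal K\in L^1$ is the density of the image of $|z|^{2-k}e^{-\gamma|z|^2}dz\,da$ under $(z,a)\mapsto az$. In particular, $\int\psi_{j,x}\le C\langle x\rangle^3$.

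Write $\operatorname{tr}D^2F_x=f_x\,d\theta+\mathfrak s_x$ with $\mathfrak s_x$ singular. Then

$$\psi_{j,x}\le\min\{\psi_{j,x},\mathcal K_j*f_x\}+\mathcal K_j*\mathfrak s_x .$$

The first term tends to zero pointwise and is dominated by a sequence that converges in $L^1$, so it tends to zero in $L^1$. The second converges weakly to $\|\mathcal K\|_1\mathfrak s_x$. Summing over $x$ by dominated convergence gives $\mathfrak n\le C\sum_xe^{-\gamma\langle x\rangle}\mathfrak s_x$.

Thus $\mathfrak n$ is singular, and (12) forces $\mathfrak n=(1+\beta)\mathfrak m$. ∎

### B.5 Proof of Lemma 7

Let $\theta$ be uniform on $Q$, and let $\mathcal F_t$ be the history up to and including $A_t$. Passing to a subsequence, we may assume that the Bayesian regret is $O(\log T)$. Fix $\epsilon\in(0,1)$. In this proof $C$ is independent of $Q$, $\epsilon$ and the policies, while $O(\cdot)$ and $o(\cdot)$ may depend on them.

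*Step 1: the state stays small.* By Lemma 3, the total gap $\mathcal D=\sum_{t<T}\Delta_\theta(X_t,A_t)$ has mean $O(\log T)$. Let $Y_t=\sqrt{v_\theta(X_t)}$. By (4), when $Y_t$ exceeds a constant its drift is at most $-\gamma+\Delta_\theta/(2Y_t)$.

Let $\Xi$ be the largest value, over intervals in $[0,T]$, of the martingale increment of $Y$ minus $\gamma$ times the length of the interval. The increments are bounded, so $\mathbb P(\Xi>y)\le(T+1)e^{-\gamma' y}$ for some $\gamma'>0$.

Let $Y^*=\max_{t\le T}Y_t$. If $Y^*$ exceeds a constant, consider the last passage from $Y^*/2$ to $Y^*$. It gives $Y^*/2-C\le\Xi+\mathcal D/Y^*$. Hence $X^*=\max_{t\le T}\langle X_t\rangle$ satisfies

$$\mathbb E(X^*)^2\le C\,\mathbb E(1+\Xi^2+\mathcal D)=O(\log^2T).\tag{13}$$

*Step 2: dyadic blocks.* Let $s\in[T^\epsilon,T/2]$ be a power of two. Let $\sigma$ be the first $t\ge s$ at which $\langle X_t\rangle>s^{0.3}$ or some $n_i(t)$ lies outside $[u_*t/2,(\bar u_i+\epsilon)t]$. Cap $\sigma$ at $2s$. Sums below run over $s\le t<\sigma$, and all estimates are uniform in $s$.

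By (2), (13) and Azuma's inequality,

$$\mathbb P(\sigma<2s)=O(s^{-0.6}\log^2T).\tag{14}$$

By (4), the drift of $v_\theta^{3/2}$ is at most $C+C\langle x\rangle\Delta_\theta-\gamma\langle x\rangle^2$. Summing it gives

$$\mathbb E\sum\langle X_t\rangle^2\le Cs+O(s^{0.9}+s^{0.3}\log T)=(C+o(1))s.\tag{15}$$

The posterior is a product of Beta densities restricted to intervals. The $i$th log-density has second derivative at most $-n_i(t)$. Let $m_t$ be the posterior mean. On $\{\sigma>s\}$ and for $s\le t\le\sigma$, strong log-concavity gives

$$\mathbb E[|\theta-m_t|^p\mid\mathcal F_t]\le Cs^{-p/2},\qquad p=1,2,4 .$$

One toss moves a posterior mean $m$ by the posterior variance divided by $m$ or by $1-m$. So $|m_{t+1}-m_t|\le C/s$ for $s\le t<\sigma$.

*Step 3: from gaps to curvature.* Use (3) and (6) with $\theta'=m_t$, and put $D_t=v_\theta-v_{m_t}$. We bound the resulting terms in turn.

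The error term in (3) contributes $O(s\cdot s^{-2}\cdot s^{0.9}\,\mathbb E(X^*)^2)=o(1)$. In (5), the linear term has conditional mean zero, and by (15) the remainder contributes at most $C+o(1)$ in absolute value.

The last term of (6) has expected sum

$$\mathbb E[D_\sigma(X_\sigma)-D_s(X_s)]+\mathbb E\sum\big(v_{m_{t+1}}(X_{t+1})-v_{m_t}(X_{t+1})\big).$$

By Lemma 4(a) and (13), the first part is $O(s^{-1/2}\log^2T)$. By Lemma 4(a) and (15), the second is at most $C+o(1)$ in absolute value.

Finally, replacing $J$ by $-F$ changes each term by $\kappa$ times the total posterior variance, which is at most $C/s$. Altogether,

$$\mathbb E\sum\tilde\Delta_\theta(X_t,A_t)\ge\sum_{t=s}^{2s-1}\mathbb E[F(\theta)-F(m_t);\,t<\sigma]-C-o(1).\tag{16}$$

*Step 4: fixed sample sizes.* Let $m_t'$ be the posterior mean given the first $N_i=\lceil(\bar u_i+\epsilon)t\rceil$ tosses of each coin $i$. Let $\Psi_t$ be the conditional mean of $F(\theta)-F(m_t')$ given these tosses. Then $0\le\Psi_t\le Ct^{-1/2}$.

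The event $\{t<\sigma\}$, and the history on that event, are functions of these tosses and of independent randomness. Hence $m_t=\mathbb E[m_t'\mid\mathcal F_t]$ on that event. Jensen's inequality and (14) give

$$\mathbb E[F(\theta)-F(m_t);\,t<\sigma]\ge\mathbb E[\Psi_t;\,t<\sigma]\ge\mathbb E\Psi_t-o(1/t).\tag{17}$$

*Step 5: evaluating $\mathbb E\Psi_t$.* Let $0\le\chi\le1$ be smooth and compactly supported in $Q^\circ$. Extend $F$ to a Lipschitz function on $[0,1]^k$. For a vector $w$ of success counts, let $\mathrm{Be}_w$ be the product of the $\mathrm{Beta}(w_i+1,N_i-w_i+1)$ laws. Its mean $y_w$ has coordinates $(w_i+1)/(N_i+2)$.

The counts equal $w$ with probability $\mathrm{Be}_w(Q)/(\operatorname{vol}(Q)\prod_i(N_i+1))$. If $\chi(y_w)>0$, then $\mathrm{Be}_w(Q^c)$ is exponentially small in $t$. Since $\Psi_t\ge0$,

$$\operatorname{vol}(Q)\,\mathbb E\Psi_t\ge\prod_i\frac1{N_i+1}\sum_w\chi(y_w)\Big(\int F\,d\mathrm{Be}_w-F(y_w)\Big)-o(1/t).$$

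The first part of the sum equals $\int F(\theta)\,\mathbb E_\theta\chi(y_w)\,d\theta$, with $w$ binomial. Taylor's formula gives, uniformly in $\theta$,

$$\mathbb E_\theta\chi(y_w)=\chi+\sum_i\frac1{N_i}\Big((1-2\theta_i)\partial_i\chi+\tfrac12\theta_i(1-\theta_i)\partial_i^2\chi\Big)+o(1/t).$$

For the second part, convexity bounds $F(y_w)$ by the average of $F$ over the grid cell centered at $y_w$. Since $F$ is Lipschitz and $\chi$ is smooth, $\chi(y_w)$ times this average is the cell average of $\chi F$ up to $O(t^{-2})$. The cells have volume $\prod_i(N_i+2)^{-1}$. So the second part is at most $(1+\sum_i1/N_i)\int\chi F+O(t^{-2})$.

Subtracting the two parts gives

$$
\begin{aligned}
\operatorname{vol}(Q)\,\mathbb E\Psi_t&\ge\sum_i\frac1{2N_i}\int F\,\partial_i^2\big(\theta_i(1-\theta_i)\chi\big)\,d\theta-o(1/t)\\
&=\sum_i\frac1{2N_i}\int\chi\,\theta_i(1-\theta_i)\,\partial_i^2F(d\theta)-o(1/t).
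\end{aligned}
$$

Insert this in (16) and (17), sum over the blocks, and apply Lemma 3. There are at most $\log_2T$ blocks, and $\sum1/t$ over them is $(1-\epsilon)\log T+O(1)$. Let $\epsilon\downarrow0$ and $\chi\uparrow\mathbb 1_{Q^\circ}$. ∎

### B.6 Proof of Theorem 2

Let $Z\subset\Omega$ be a compact Lebesgue-null set. Choose a grid of small cubes whose faces carry no mass of $D^2F$, and keep the cubes that meet $Z$. Since $R_T\ge-C$ everywhere,

$$\int_\Theta\varphi R_T\,d\theta\ge\sum_Q\Big(\min_Q\varphi\Big)\int_QR_T\,d\theta-O(1).$$

Apply Lemma 7 to each cube, and then let the mesh tend to zero. The total volume of the cubes tends to zero, and $\varphi$ and the $u_i$ are uniformly continuous. So the limit inferior in Theorem 2 is at least $\int_Z\varphi\,d\mathfrak M=\int_Z\varphi\,d\mathfrak m$. Since $\mathfrak m$ is singular and inner regular, taking the supremum over $Z$ completes the proof. ∎

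### B.7 Proof of Corollary 2

Show the controller all $k$ coins in every slot, with the additional tosses having no effect on the state. This leaves $J$ unchanged and cannot increase the least regret. Assumption 4 now holds with $u=1$, so Theorem 2 gives the lower bound.

In the proof of Theorem 1, equality in Assumption 4 is used only in Lemma 6(c). Without it, Step 3 still gives $\mathfrak n\le C\operatorname{tr}D^2F+C\cdot\mathrm{Leb}$, and Step 4 still shows that $\mathfrak n$ is singular. The upper bound follows from (10). ∎

## Appendix C: Proofs related to the queueing model examples

### C.1 Proof of Proposition 1

Assumption 1 is immediate. The mean increment of the state is $(I-r^\top)\operatorname{diag}(\mu)(\rho-a)$. Solving for $a$ gives Assumption 4 for the service coins, and arrival coins are always tossed. It remains to verify Assumption 3. All constants below are uniform on $\Theta$.

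*Emptying the network.* Suppose a nonzero schedule is used whenever $x\ne0$. With probability bounded below in terms of $x$, no job arrives, every service succeeds and every job takes a shortest route out. The network then empties within $d\|x\|_1$ slots.

For large states we use the backpressure argument of [20]. Put $y=x-rx$. Choose a random schedule with mean $\rho+\epsilon\operatorname{sign}(y)$, and delete the empty queues, at which $y_i\le0$. The drift of $\|x\|_2^2$ is at most

$$C-2\epsilon\sum_i\mu_i|y_i|\le C-\gamma\|x\|_1 .$$

Alternating this rule with emptying attempts from a finite set gives a policy with $\mathbb E\sum_{t<\tau}\langle X_t\rangle\le C\langle x\rangle^2$.

*Two comparisons.* Let $V_\alpha$ be the optimal $\alpha$-discounted cost. Let $I$ be a destination drawn from row $i$ of $r$, with $\mathbf e_I=0$ for an exit. Then

$$V_\alpha(x)\le V_\alpha(x+\mathbf e_i),\qquad\mathbb E\,V_\alpha(x+\mathbf e_I)\le V_\alpha(x+\mathbf e_i).\tag{18}$$

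For the first inequality, imitate the optimal policy from $x+\mathbf e_i$ using an imaginary job. The real queue is left unserved whenever that job is served.

For the second, do the same while setting aside the real job at $I$. When the imaginary job completes its service at $i$, identify the two jobs. The time of this completion is independent of $I$. Until then the real job costs $\sum_lr_{il}c_l\le c_i$ per slot on average.

*The optimality equation.* The policy above and (18) give $0\le V_\alpha(x)-V_\alpha(0)\le C\langle x\rangle^2$. The discounted equation at $0$ then gives $(1-\alpha)V_\alpha(0)\le C$. Let $\alpha\uparrow1$ along a subsequence, as in [19]. Transitions have finite support, so we obtain a solution $(J,v)$ of the average-cost equation with $v(0)=0$. It satisfies (18) and $0\le v\le C\langle x\rangle^2$.

By the second inequality in (18), serving one nonempty queue is at least as good as serving none. We may therefore choose a minimizer $\pi_\theta(x)$ that is nonzero for $x\ne0$. This proves Assumption 3(2).

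Iterating the equation for $\lfloor\|x\|_1/(2h)\rfloor$ slots gives $v(x)\ge\gamma\langle x\rangle^2-C$. Adding a common constant to $v$ gives the two-sided quadratic bound.

*Increments.* Under $\pi_\theta$, concavity shows that $\sqrt v$ has drift at most $-\gamma$ outside a finite set $\mathcal B$. The hitting time $\sigma$ of $\mathcal B$ therefore has $\mathbb E\sigma\le C\langle x\rangle$. The drift of $v$ gives $\mathbb E\sum_{t<\sigma}\langle X_t\rangle<\infty$.

Let $f(x)=v(x+\mathbf e_i)-v(x)\ge0$. Using the action $\pi_\theta(x)$ at $x+\mathbf e_i$ shows that $f\le c_i+P_\theta^{\pi_\theta}f$. Since jumps are bounded, on $\{\sigma>n\}$ we have

$$f(X_n)\le C\langle X_n\rangle^2\le C\sum_{n\le t<\sigma}\langle X_t\rangle .$$

So $\mathbb E[f(X_n);\sigma>n]\to0$, and $f(x)\le c_i\,\mathbb E\sigma+\max_{\mathcal B}f\le C\langle x\rangle$. This completes Assumption 3(1).

The proof of Lemma 4(a) does not use measurability, so the gaps are continuous in $\theta$. A fixed tie-breaking order then makes $\pi_\theta$ Borel. ∎

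### C.2 Proof of Proposition 2

With geometric services, it is optimal to give priority to the class with the larger $\mu_i$ [2]. Let $J^{(i)}$ be the cost of giving priority to class $i$, and let $q_1,q_2$ denote mean queue lengths. The mean work $q_1/\mu_1+q_2/\mu_2$ is the same under both orders. Hence

$$J=J^{(2)}-\omega\,(\mu_1-\mu_2)^+,$$

where $\omega$ is the increase in $q_1/\mu_1$ when class 1 loses priority. Both $J^{(2)}$ and $\omega$ are rational functions of $(\mu_1,\mu_2)$. The singular part of each $-\partial_i^2J$ is therefore $\omega(\mu,\mu)\,d\mu$ on the diagonal.

Consider a single queue with service probability $\mu$ and $U$ arrivals per slot, where $\mathbb EU=\bar\lambda$. Equating second moments in steady state shows that its mean length is

$$\frac{\mathbb EU^2+\bar\lambda-2\bar\lambda^2}{2(\mu-\bar\lambda)} .$$

On the diagonal, $\mu\omega$ is this quantity for the merged stream minus its values for the two separate streams. Thus

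$$\mu\omega=\frac{\lambda_1\lambda_2}{\mu-\lambda}\Big(1+\frac{1-\mu}{\mu-\lambda_1}+\frac{1-\mu}{\mu-\lambda_2}\Big).$$

Substitute this and $\Sigma_{ii}=\mu^2(1-\mu)/\lambda_i$ in (1). ∎

### C.3 Proof of Proposition 3

Routing at random in proportion to $\mu$ gives $\|x\|_2^2$ a drift of at most $C-\gamma\|x\|_1$. Under any policy, the system empties within $\|x\|_1+1$ slots with probability bounded below in terms of $x$.

With common actions and coins, two systems started from $x$ and $x+\mathbf e_i$ stay ordered and differ by at most $\mathbf e_i$. So $V_\alpha$ is monotone, and $f\le c_i+P_\theta^{\pi_\theta}f$ as before. The remaining steps of Appendix C.1 give Assumption 3.

If all coins are observed, Assumption 4 holds with $u=1$. Otherwise, balancing the total number of jobs gives

$$\mu_i\mathbb 1\{x_i>0\}\ge\lambda-\sum_{l\ne i}\mu_l-\mathbf 1\cdot\mathbb E_\theta[X_{t+1}-x\mid X_t=x,A_t=a],$$

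which is the one-sided condition of Corollary 2. ∎
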